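\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{theoremA}{Theorem A}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\P}{\operatorname{\mathsf{P}}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\Cov}{\operatorname{\mathsf{Cov}}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ii}[1]{\mathbf 1\{#1\}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\ep}{\varepsilon}
\newcommand{\vp}{\varphi}

\begin{document}

\begin{frontmatter}

\title{One-sided Gaussian bounds for the whole path of a random walk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A random walk with i.i.d.\ zero-mean unit-variance steps is coupled with a Gaussian walk so as to minimize the expected maximal excess of the former over the latter in $n$ steps. The order of this minimum is determined up to an additive constant if the step distribution is nonsingular with respect to one of its nontrivial shifts, and up to an additive term $O(\ln n)$ in general. For sub-exponential steps satisfying the shift condition, the minimum is bounded in $n$ if and only if the third moment is zero, although the two-sided error is unbounded for all non-normal steps. Three finite moments always suffice for the order $O(\ln n)$. Berry--Esseen bounds for increasing events follow.
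\end{abstract}

\begin{keyword}
strong approximation \sep one-sided coupling \sep sub-exponential random variables \sep monotone functionals \sep boundary crossing

\MSC[2010] 60E15 \sep 60F17 \sep 60G50
\end{keyword}

\end{frontmatter}

\section{Known comparisons of random walks with their Gaussian counterparts: Review}\label{review}

Let $X,X_1,X_2,\dots$ be independent identically distributed (i.i.d.) random variables (r.v.'s) with $\E X=0$ and $\E X^2=1$, and let $G,G_1,G_2,\dots$ be i.i.d.\ standard normal. For $k\ge0$, put
\[
S_k:=X_1+\dots+X_k,\qquad W_k:=G_1+\dots+G_k.
\]
The r.v.\ $X$ is sub-exponential if $\E e^{h|X|}<\infty$ for some $h>0$. For such $X$, Pinelis \cite[Corollary~1]{pinelis} deduced from his Bernstein-type inequalities that
\[
\P(S_n\ge x)\le\exp\Big(-\frac{x^2}{(2+o(1))\,n}\Big)\quad\text{as }0\le x/n\to0.
\]
The constant $2$ is the Gaussian one. In this sense, at any one time the walk is hardly larger than the Gaussian walk. Our question is whether such a statement can hold at all times at once. Can the two walks be constructed on one probability space (that is, coupled) so that
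\begin{equation}\label{eq:question}
S_k\le W_k+\xi\quad\text{for all }k\ge0,\qquad\text{with }\E\xi<\infty\,?
\end{equation}

The usual tool for comparing whole paths is the following two-sided result of Koml\'os, Major and Tusn\'ady \cite{kmt,major}. Its optimality in part~1) goes back to \cite{bartfai,erdos-renyi}.

\begin{theoremA}
1) If $X$ is sub-exponential, then $\E\max_{k\le n}|S_k-W_k|=O(\ln n)$ for some coupling. The order $\ln n$ cannot be improved unless $X$ is normal.

2) For $p>2$, a coupling with $|S_n-W_n|=o(n^{1/p})$ almost surely exists if and only if $\E|X|^p<\infty$.
\end{theoremA}

Uniform and computable versions were recently given in \cite{wlr,ye-austern}. Steps with zero third moment are treated in \cite{bhatt-gold}, and almost Gaussian steps in \cite{gotze-zaitsev}. All these bounds are two-sided, and so, they necessarily grow with $n$. For particular functionals more is known. Thus, if $\E|X|^3<\infty$, then the probability for the rescaled walk to stay between two Lipschitz curves converges at the rate $n^{-1/2}$, with a constant depending on the Lipschitz constant \cite{nagaev}. We know of no earlier result that gives \eqref{eq:question} for any non-normal $X$.

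It will be shown that \eqref{eq:question} is possible for the simple random walk, and also for many walks with only three finite moments. It is impossible if $\E X^3\ne0$. Theorem~A is not used in the proofs.

\section{A bound for the whole path: the order of the one-sided error}\label{results}

Let $f(u):=\E e^{iuX}$ and
\[
d_n:=\inf\,\E\max_{0\le k\le n}(S_k-W_k),\qquad
J_n:=1+\int_{1/\sqrt n}^1\frac{|f(u)-e^{-u^2/2}|}{u^4}\,du,
\]
where the infimum is over all couplings. Consider the following condition:
\begin{equation}\label{eq:T}
\text{for some }a\ne0,\text{ the laws of }X\text{ and }X+a\text{ are not mutually singular.}\tag{T}
\end{equation}
It holds if the law of $X$ has at least two atoms or a nonzero absolutely continuous component.

\begin{theorem}\label{th:1}
There are a universal constant $c>0$ and a constant $C$ depending only on the law of $X$ such that, for all natural $n$,
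\begin{enumerate}
\item[(i)] $1+d_n\ge cJ_n$;
\item[(ii)] $d_n\le CJ_n$ if \eqref{eq:T} holds;
\item[(iii)] $d_n\le C(J_n+\ln n)$ in any case.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:1}
(i) If $\E|X|^3<\infty$, then $d_n=O(\ln n)$. This order is exact if $\E X^3\ne0$.

(ii) Under \eqref{eq:T}, a coupling with property \eqref{eq:question} exists if and only if
\begin{equation}\label{eq:crit}
\E|X|^3<\infty\quad\text{and}\quad\int_1^\infty\big|\E X^3\ii{|X|\le t}\big|\,\frac{dt}t<\infty.
\end{equation}
\end{corollary}

For symmetric $X$, condition \eqref{eq:crit} means just that $\E|X|^3<\infty$. If $X$ is sub-exponential, or merely $\E|X|^3\ln(1+|X|)<\infty$, it means that $\E X^3=0$. Replacing $X$ by $-X$, one gets the same results for $W_k-S_k$, with another coupling. Note also that $E_k:=W_k-S_k+\xi$ in \eqref{eq:question} is nonnegative with mean $\E\xi$. So, the Gaussian path does not stay above the walk by drifting away from it.

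Below, $c$ and $C$ denote positive constants, universal unless stated otherwise, and $\asymp$ means equality up to such factors. For $t>0$, let
\[
\beta(t):=\E\min\Big(\frac{X^4}{t^4},\frac{X^2}{t^2}\Big),\qquad
\delta(t):=\frac1{t^4}+\frac{|\E X^3\ii{|X|\le t}|}{t^3}+\beta(t).
\]
These quantities are familiar from the one-dimensional central limit theorem \cite{ibragimov,hall}.

\begin{lemma}\label{lem:delta}
For $1\le t\le t'$,
\begin{gather}
\delta(t)\asymp t^{-4}+\big|f(1/t)-e^{-1/(2t^2)}\big|,\label{eq:delta1}\\
c\,(t/t')^4\,\delta(t)\le\delta(t')\le C(t/t')^2\,\delta(t).\label{eq:delta2}
\end{gather}
Hence, for each $R>1$, with constants depending only on $R$,
\begin{equation}\label{eq:J}
J_n\asymp1+\int_1^{\sqrt n}t^2\delta(t)\,dt\asymp\sum_{j\ge0\colon R^j\le\sqrt n}R^{3j}\delta(R^j).
\end{equation}
\end{lemma}

\begin{proof}
We have $\cos x-1+x^2/2\asymp\min(x^4,x^2)$ and
\[
\sin x-x=-\tfrac16\,x^3\ii{|x|\le1}+O(\min(x^4,x^2)).
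\]
Put $x=X/t$, take expectations, and use $e^{-1/(2t^2)}=1-1/(2t^2)+O(t^{-4})$. This gives \eqref{eq:delta1}. Next, $(t/t')^4\beta(t)\le\beta(t')\le(t/t')^2\beta(t)$, and $\E|X|^3\ii{t<|X|\le t'}$ exceeds neither $t't^2\beta(t)$ nor $t'^4\beta(t')/t$. This gives \eqref{eq:delta2}. Now \eqref{eq:J} follows, since $1\le\delta(1)\le3$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:1}]
Since $\int_0^\infty t^2\beta(t)\,dt=2\E|X|^3$, part (i) follows from Theorem~\ref{th:1} and \eqref{eq:J}. For the same reason, under \eqref{eq:T} condition \eqref{eq:crit} is equivalent to $\sup_nd_n<\infty$, which is clearly necessary for \eqref{eq:question}. Conversely, extend nearly optimal couplings for the horizons $n=1,2,\dots$ to the infinite sequences. These couplings have fixed marginals, and so, they have a weak limit point. By lower semicontinuity and monotone convergence, $\E\sup_{k\ge0}(S_k-W_k)\le\sup_nd_n$ for the limit.
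\end{proof}

Theorem~\ref{th:1} will be proved in a dual form. Let $\F$ be the set of all functions $F$ of finitely many steps $x_1,x_2,\dots$ such that
\[
F(x)-F(x')\le\kappa(x,x'):=\max_{k\ge0}\sum_{i=1}^k(x_i-x'_i).
\]
As functions of the path, these are the order-preserving functionals that commute with the addition of constants; cf.\ \cite{crandall-tartar}. By the Kantorovich duality \cite[Theorem~5.10]{villani}, $d_n$ is the supremum of $\E u(X_1,\dots,X_n)-\E v(G_1,\dots,G_n)$ over bounded continuous $u,v$ with $u(x)-v(x')\le\kappa(x,x')$. The function $F(x):=\inf_{x'}(v(x')+\kappa(x,x'))$ is in $\F$ and lies between $u$ and $v$. Therefore,
\begin{equation}\label{eq:dual}
d_n=\sup_{F\in\F}\big(\E F(X_1,\dots,X_n)-\E F(G_1,\dots,G_n)\big).
\end{equation}
For integrable random vectors of the same length, put
\[
\rho(Y,Y'):=\sup_{F\in\F}|\E F(Y)-\E F(Y')|.
\]

The class $\F$ is preserved under translations of the argument, averaging, the scaling $x\mapsto F(\sigma x)/\sigma$ with $\sigma>0$, fixing some coordinates, and writing a coordinate as a sum of consecutive new ones. We freely append coordinates on which $F$ does not depend. Each $F\in\F$ is nondecreasing in the partial sums of $x$. In particular, if $e_i$ is the $i$th unit vector and $y\ne0$, then
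\begin{equation}\label{eq:mono}
\frac{F(x+ye_i)-F(x)}y\ \text{ lies in }[0,1],\text{ is nonincreasing in }i,\text{ and is }0\text{ for large }i.
\end{equation}

\section{Upper bounds: using a normal component}\label{normal}

Lindeberg's replacement method produces one error term per step. The main point of this section is that the sum of all these terms can be bounded independently of $n$, because by \eqref{eq:mono} the effect of a perturbation changes monotonically as the perturbation is moved in time.

Let the coordinates be divided into finitely many consecutive groups, called cells. For a vector $z$ indexed by a cell, let $\bar z$ be the sum of its coordinates and $\|z\|$ the sum of their absolute values. Let $e$ denote the last unit vector of the cell. For a function $\vp$ of $z$, put
\[
\err(\vp,t):=\min_q\sup_{\|z\|\le t}|\vp(z)-q(\bar z)|,
\]
where $q$ runs over the polynomials of degree at most $3$. This is a seminorm in $\vp$, nondecreasing in $t$.

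\begin{lemma}\label{lem:key}
Let $F\in\F$, and let $\Gamma$ be the random vector whose $i$th cell is $G_ie$. For $z$ supported by the $i$th cell, let $\vp_i(z):=\E F(\Gamma+z)$. Then
\[
\sum_i\err(\vp_i,t)\le Ct^3\quad\text{for all }t\ge1.
\]
\end{lemma}

\begin{proof}
Append infinitely many cells, and let $\Psi(h)$ be the value of $\E F(\Gamma)$ after each $G_i$ is replaced by $G_i+h_i$. For an interval $I$ of $r$ natural numbers, let $h_I:=\mathbf 1_I/r$. Take $\ell\in\{r,r+1\}$, and let $u_I(a,b)$ be the derivative of $\Psi$ in the direction $h_I-h_{I+\ell}$ at the point $ah_I+bh_{I+\ell}$. This direction has nonnegative partial sums. So,
\[
u_I(a,b)=\E U_I\exp\Big(\frac{aN_1+bN_2}{\sqrt r}-\frac{a^2+b^2}{2r}\Big),
\]
where $U_I\in[0,1]$ is the corresponding derivative of $F$ at $\Gamma$, and $N_1,N_2$ are the standardized sums of the $G_i$'s over $I$ and $I+\ell$. Thus, $u_I$ extends to an entire function. Let $u_I^*$ be the maximum of $|u_I(a,b)|$ over complex $a,b$ with $|a|,|b|\le2\sqrt r$. We claim that
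\begin{equation}\label{eq:u*}
\sum_{I\colon|I|=r}u_I^*\le Cr.
\end{equation}

Indeed, for real $y\ne0$,
\[
v_I(y):=\int_0^1u_I\big(\theta y,(1-\theta)y\big)\,d\theta=\frac{\Psi(yh_I)-\Psi(yh_{I+\ell})}y.
\]
The numbers $(\Psi(yh_I)-\Psi(0))/y$ lie in $[0,1]$ and vanish for remote $I$. Hence, by telescoping, $\sum_Iv_I(y)\le\ell\le2r$. Put $N:=\max(|N_1|,|N_2|)$. Then $u_I^*\le e^4\E U_Ie^{4N}$. On the other hand, $|\theta N_1+(1-\theta)N_2|\ge N/2$ on a subinterval of $[0,1]$ of length $1/4$, whence
\[
v_I(8\sqrt r)+v_I(-8\sqrt r)\ge\tfrac14e^{-32}\E U_Ie^{4N}.
\]
This proves \eqref{eq:u*}.

Let now $r_0:=\lceil t^2\rceil$ and $\psi_{i,r}(y):=\Psi(yh_{[i+1,i+r]})$. Since $\err(\vp_i,t)\le t$, the cells $i\le r_0$ contribute at most $2t^3$. For $i>r_0$, put $L:=[i-r_0,i-1]$ and $R:=[i+1,i+r_0]$. If $\|z\|\le t$, then the partial sums of $z$ lie between those of the shifts $wh_L+(\bar z-w)h_R$ with $w=-t$ and $w=t$. The same is true of the shift with $w=0$. Therefore,
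\[
|\vp_i(z)-\psi_{i,r_0}(\bar z)|\le\int_{-t}^tu_L(w,\bar z-w)\,dw\le2tu_L^*,
\]
with $\ell=r_0+1$. By \eqref{eq:u*}, these bounds add up to at most $Ct^3$.

It remains to approximate $\psi_{i,r_0}$. As $r\to\infty$, we have $\psi_{i,r}\to\Psi(0)$ uniformly on $[-t,t]$. With $I=[i+1,i+r]$ and $\ell=r$,
\[
\psi_{i,r}(y)-\psi_{i,2r}(y)=y\int_{1/2}^1u_I\big(\theta y,(1-\theta)y\big)\,d\theta.
\]
This entire function is bounded by $2\sqrt r\,u_I^*$ in the disk $|y|\le2\sqrt r$. If $r\ge r_0$, then by Cauchy's estimates it differs on $[-t,t]$ from its cubic Taylor polynomial by at most $Ct^4r^{-3/2}u_I^*$. So, by \eqref{eq:u*},
\[
\sum_i\err(\psi_{i,r_0},t)\le Ct^4\sum_{j\ge0}(2^jr_0)^{-1/2}\le Ct^3.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:random}
Let $F\in\F$, and let $Y$ be an integrable random vector with independent cells. Suppose that the law of each cell is a mixture containing, with weight at least $p>0$, the law of $Z_i+\sigma G_ie$, where $\sigma>0$, $\|Z_i\|\le T$, and $Z_i$ is independent of $G_i$. Let $\vp_i(z)$ be the value of $\E F(Y)$ after the $i$th cell is replaced by $z+\sigma G_ie$. Then
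\[
\sum_i\err(\vp_i,t)\le\frac{C(t+T+\sigma)^3}{p\sigma^2}\quad\text{for all }t>0.
\]
\end{lemma}

\begin{proof}
Let $\eta_i$ be the indicator of the choice of that component of the mixture, and let $\G$ be generated by all the randomness except for the $G_i$'s. Define $\vp_i^\G$ as $\vp_i$, but conditionally on $\G$. Given $\G$, apply Lemma~\ref{lem:key}, rescaled, to the cells with $\eta_i=1$. For such a cell, the replacement amounts to adding $z-Z_i$. Hence, $\sum_i\eta_i\err(\vp_i^\G,t)\le C(t+T+\sigma)^3/\sigma^2$. The vector obtained by the replacement is independent of $\eta_i$, so that $\vp_i=\E\eta_i\vp_i^\G/\E\eta_i$. It remains to use the convexity of $\err$.
\end{proof}

\begin{lemma}\label{lem:moments}
For integrable random vectors $Z,Z'$, let
\begin{multline*}
\omega(t):=\P(\|Z\|>t)+\P(\|Z'\|>t)\\
+\max_{0\le l\le3}t^{-l}\big|\E\bar Z^{\,l}\ii{\|Z\|\le t}-\E\bar Z'^{\,l}\ii{\|Z'\|\le t}\big|.
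\end{multline*}
If $\vp$ is Lipschitz and $t\omega(t)\to0$ as $t\to\infty$, then
\[
|\E\vp(Z)-\E\vp(Z')|\le2\err(\vp,1)+C\sum_{j\ge0}\err(\vp,2^{j+1})\,\omega(2^j).
\]
\end{lemma}

\begin{proof}
Let $q_j$ attain $\err(\vp,2^j)$, and let $j(z)$ be the least $j\ge0$ with $\|z\|\le2^j$. If $\|z\|\le2^L$, then
\[
\vp(z)=\big(\vp(z)-q_{j(z)}(\bar z)\big)+\sum_{j=0}^{L-1}(q_j-q_{j+1})(\bar z)\,\ii{\|z\|\le2^j}+q_L(\bar z).
\]
The first term is bounded in modulus by $\err(\vp,2^{j(z)})$. On $[-2^j,2^j]$ we have $|q_j-q_{j+1}|\le2\err(\vp,2^{j+1})$. So, the coefficients of $q_j-q_{j+1}$ as a polynomial in $\bar z/2^j$ are at most $C\err(\vp,2^{j+1})$ in modulus. Similarly, those of $q_L$ as a polynomial in $\bar z/2^L$ are $O(2^L)$. Integrate over $\{\|z\|\le2^L\}$ against the difference of the two laws and let $L\to\infty$.
\end{proof}

We use the replacement method in the following form. Let $Y$ and $Y'$ have independent cells. For $s\in[0,1]$, let $Y^s$ have independent cells, each distributed as in $Y'$ with probability $s$ and as in $Y$ otherwise. Then
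\begin{equation}\label{eq:lind}
\frac d{ds}\E F(Y^s)=\sum_i\big(\E F(Y^{s,i,1})-\E F(Y^{s,i,0})\big),
\end{equation}
where $Y^{s,i,1}$ and $Y^{s,i,0}$ are obtained from $Y^s$ by resampling the $i$th cell as in $Y'$ and $Y$, respectively.

\begin{lemma}\label{lem:four}
Let the independent cells of $Y$ and $Y'$ be $Z_i+\sigma G_ie$ and $Z'_i+\sigma G_ie$, respectively, with $\sigma>0$ and $G_i$ independent of $Z_i$ and $Z'_i$. Suppose that $\bar Z_i$ and $\bar Z'_i$ have the same first three moments, and that $\E\|Z_i\|^4\le\Lambda$ and $\E\|Z'_i\|^4\le\Lambda$ for all $i$. Then $\rho(Y,Y')$ is bounded by a constant depending only on $\sigma$ and $\Lambda$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:random} applies to $Y^s$ with $p=1/2$ and $T=(2\Lambda)^{1/4}$. The $i$th term in \eqref{eq:lind} is $\E\vp_i(Z'_i)-\E\vp_i(Z_i)$. Bound it by Lemma~\ref{lem:moments}, in which $\omega(t)\le C\Lambda/t^4$. Then sum over $i$, noting that $\sum_j8^j/16^j<\infty$, and integrate in $s$.
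\end{proof}

\begin{proposition}\label{prop:normal}
Suppose that the law of $X$ is a mixture containing, with positive weight, the convolution of some law with a nondegenerate normal one. Then
\[
\rho\big((X_i)_{i\le n},(G_i)_{i\le n}\big)\le CJ_n,
\]
where $C$ depends only on the law of $X$.
\end{proposition}

\begin{proof}
In this proof, constants may depend on the law of $X$. Fix $s\in[0,1]$, and let $Y_1,Y_2,\dots$ be i.i.d., distributed as $G$ with probability $s$ and as $X$ otherwise. For some $p\in(0,1/2]$ and $\sigma\in(0,1]$ not depending on $s$, we can write $Y_i=A_i+\eta_i\sigma G_i$. Here the pairs $(A_i,\eta_i)$ are i.i.d.\ and independent of the $G_i$'s, $\eta_i\in\{0,1\}$, $\E\eta_i=p$, and $\E A_i^2\le1$. Let $\chi_i(y)$ be the value of $\E F(Y)$ after $Y_i$ is replaced by $y$. By \eqref{eq:lind}, it is enough to show that
\begin{equation}\label{eq:goal}
\sum_{i\le n}|\E\chi_i(X)-\E\chi_i(G)|\le CJ_n.
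\end{equation}

Put $M:=1+\E\min(|X|,\sqrt n)^3$. Since $\P(|X|>t)\le\delta(t)$, we have $M\le CJ_n$ by \eqref{eq:J}. We claim that
\begin{equation}\label{eq:claim}
\sum_{i\le n}\err(\chi_i,t)\le C(t^3+M)\quad\text{for }1\le t\le2\sqrt n.
\end{equation}

To see this, condition on the least $k\ge1$ with $\eta_{i+k}=1$ and on the vector $a=(A_{i+1},\dots,A_{i+k})$. The law of $(k,a)$ does not depend on $i$, and $\chi_i(y)$ is the average over $(k,a)$ of $\vp_{i,k}(y,a)$. Here $\vp_{i,k}(z)$ is the value of $\E F(Y)$ after the cell $[i,i+k]$ is replaced by $z+\sigma G_{i+k}e$.

For fixed $k$, the cells $[i,i+k]$ with $i$ in one residue class modulo $k+1$ are disjoint. Lemma~\ref{lem:random} applies to them, because by Markov's inequality the event
\[
\{\eta_{i+k}=1,\ |Y_i|+\dots+|Y_{i+k-1}|+|A_{i+k}|\le2(k+1)/p\}
\]
has probability at least $p/2$. Also, $\vp_{i,k}(\cdot,a)$ is $1$-Lipschitz. Hence,
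\begin{align*}
\sum_{i\le n}\err(\vp_{i,k}(\cdot,a),t)&\le\min\big(Ck(t+\|a\|+k)^3,\,2n^{3/2}\big)\\
&\le Ck^4\Big(t^3+\sum_{j=1}^k\min(|a_j|,\sqrt n)^3\Big).
\end{align*}
The law of $k$ is geometric. Given $k$, the law of each $a_j$ is at most $1/p$ times that of $A_1$, and $\E\min(|A_1|,\sqrt n)^3\le CM$. So, \eqref{eq:claim} follows by averaging.

Now use Lemma~\ref{lem:moments} with $Z=X$ and $Z'=G$. As the first two moments agree, $\omega(t)\le C\delta(t)$. Bound $\sum_i\err(\chi_i,t)$ by \eqref{eq:claim} for $t\le2\sqrt n$ and by $nt$ otherwise. The left-hand side of \eqref{eq:goal} is then at most
\[
C\sum_{2^j\le\sqrt n}(8^j+M)\,\delta(2^j)+Cn\sum_{2^j>\sqrt n}2^j\delta(2^j).
\]
By \eqref{eq:delta2} and \eqref{eq:J}, this is at most $CJ_n$.
\end{proof}

\section{Removing the smoothness: turning a two-point component into a normal one}\label{signs}

Let $b_1,b_2,\dots$ be independent r.v.'s, uniform on $\{0,1\}$, and let $\ep_i:=2b_i-1$.

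\begin{proposition}\label{prop:signs}
$\rho\big((\ep_i)_{i\le n},(G_i)_{i\le n}\big)\le C$ for all $n$.
\end{proposition}

The proof needs a lattice counterpart of Lemma~\ref{lem:key}. For a finite set $I$, let $\mu_k(I)$ be the average of the products $\prod_{i\in A}\ep_i$ over the $k$-element subsets $A$ of $I$. It is a function of $\sum_{i\in I}b_i$, and $\E\mu_k(I)^2=1/\binom{|I|}k$. For $m\ge4$, let $w_{i,m}:=\mu_3([i+1,i+m-1])$. For $F=F(b)$ with $F\in\F$, let
\[
\pi_{i,m}:=F|_{b_i=1,\,b_{i+m}=0}-F|_{b_i=0,\,b_{i+m}=1}\ge0.
\]

\begin{lemma}\label{lem:swap}
We have
\begin{gather}
\sum_{i\ge1}\E\pi_{i,m}w_{i,m}^2\le m\Big/\binom{m-1}3,\label{eq:swap1}\\
|\E F\ep_i\ep_{i+1}\ep_{i+2}\ep_{i+3}|\le\sum_{m\ge4}\frac2{m+1}\,\E\pi_{i,m}|w_{i,m}|.\label{eq:swap2}
\end{gather}
\end{lemma}

\begin{proof}
Write $w_{i,m}^2=g(b_{i+1}+\dots+b_{i+m-1})$, and choose $H$ with $H(v+1)-H(v)=g(v)$. If $T_i:=b_i+\dots+b_{i+m-1}$, then $H(T_i)-H(T_{i+1})=(b_i-b_{i+m})w_{i,m}^2$, whence
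\[
\E\pi_{i,m}w_{i,m}^2=4\Cov(F,H(T_i))-4\Cov(F,H(T_{i+1})).
\]
So, the sum in \eqref{eq:swap1} equals $4\Cov(F,H(T_1))$. Both $T_1-F$ and $H(T_1)$ are nondecreasing in $b_1,\dots,b_m$, and so, they are nonnegatively correlated (Harris's inequality). Hence, the sum is at most $4\Cov(T_1,H(T_1))=m\E w_{1,m}^2$.

Next, let $I:=[i,i+m-1]$ and $I^+:=[i,i+m]$. Separating the subsets that contain $i+m$, we get
\[
\mu_4(I)-\mu_4(I^+)=\frac4{m+1}\,\frac1m\sum_{j\in I}(\ep_j-\ep_{i+m})\,\mu_3(I\setminus\{j\}).
\]
On the event $\{\ep_j\ne\ep_{i+m}\}$, the last factor is a function $w(T)$ of $T:=\sum_{l\in I^+}b_l$, the same function for all $j$. By \eqref{eq:mono} and exchangeability, $\E(F\ep_j|T)$ is nonincreasing in $j\in I^+$. Therefore,
\[
|\E F(\ep_j-\ep_{i+m})w(T)|\le\E F(\ep_i-\ep_{i+m})|w(T)|=\tfrac12\E\pi_{i,m}|w_{i,m}|.
\]
Now sum over $m\ge4$, noting that $\E F\mu_4(I)\to0$ as $m\to\infty$.
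\end{proof}

Let $B_l:=b_{4l-3}+\dots+b_{4l}$ and $\Delta\chi(y):=\chi(y+1)-\chi(y)$.

\begin{lemma}\label{lem:lattice}
Let $Z_1,Z_2,\dots$ be independent integrable integer-valued r.v.'s, independent of the $b_i$'s, such that $\P(Z_l=y)\ge p_y>0$ for all $l$ and all $y\in\Z$. Let $F\in\F$ and $Y_l:=Z_l+B_l$, and let $\chi_l(y)$ be the value of $\E F(Y)$ after $Y_l$ is replaced by $y$. Then
\[
\sum_l|\Delta^4\chi_l(y)|\le C\sqrt{\frac{1+|y|}{p_0p_y}}\quad\text{for all }y\in\Z.
\]
\end{lemma}

\begin{proof}
Given the $Z_l$'s, Lemma~\ref{lem:swap} applies to $F(Y)$ as a function of $b$. Put $i:=4l-3$. Then
\begin{equation}\label{eq:four-diff}
\Delta^4\chi_l(y)=16\E\big(F(Y)\,\ep_i\ep_{i+1}\ep_{i+2}\ep_{i+3}\,\big|\,Z_l=y\big).
\end{equation}
By \eqref{eq:swap1},
\begin{equation}\label{eq:cs1}
\sum_l\E(\pi_{i,m}w_{i,m}^2|Z_l=y)\le\frac C{p_ym^2}.
\end{equation}

The r.v.\ $b_{i+m}$ is a summand of $B_{l+k}$, where $k:=\lfloor m/4\rfloor$. If $y\ge0$, then $\E(\pi_{i,m}|Z_l=y)$ is the conditional mean of $F(Y+(y+1)e_l)-F(Y+ye_l+e_{l+k})$ given $Z_l=b_i=b_{i+m}=0$. So, by \eqref{eq:mono},
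\[
\E(\pi_{i,m}|Z_l=y)\le\frac4{p_0}\,\E\big(F(Y+(y+1)e_l)-F(Y+(y+1)e_{l+k})\big).
\]
If $y<0$, condition instead on $Z_l=0$ and $b_i=b_{i+m}=1$, to get the bound
\[
\frac4{p_0}\,\E\big(F(Y+(y-1)e_{l+k})-F(Y+(y-1)e_l)\big).
\]
In either case the sum over $l$ telescopes, and
\begin{equation}\label{eq:cs2}
\sum_l\E(\pi_{i,m}|Z_l=y)\le\frac{m(1+|y|)}{p_0}.
\end{equation}
By \eqref{eq:cs1}, \eqref{eq:cs2} and the Cauchy--Schwarz inequality,
\[
\sum_l\E\big(\pi_{i,m}|w_{i,m}|\,\big|\,Z_l=y\big)\le C\sqrt{\frac{1+|y|}{p_0p_ym}}.
\]
It remains to use \eqref{eq:four-diff} and \eqref{eq:swap2}, since $\sum_mm^{-3/2}<\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:signs}]
We may compare the steps $b_i-1/2$ with $G_i/2$ and assume that $n=10N$. Form cells of ten steps, and move the sum of each cell of the first walk to its last coordinate. This changes the partial sums by at most $5$. The cell sums are distributed as $Z_l+B_l-2$, where $Z_l$ has the centered binomial law $P$ with parameters $6$ and $1/2$. We shall change the law of $(Z_l)_{l\le N}$ in three stages, keeping the $B_l$'s. At each stage, $\E F((Z_l+B_l)_{l\le N})$ will change by at most $C$, for every $F\in\F$.

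Let $\zeta$ be the sum of $G$ and six r.v.'s uniform on $[-1/2,1/2]$, all independent, and let $h$ be the density of $\zeta$. The Fourier transform of $h$ has zeros of order $6$ at the nonzero multiples of $2\pi$. So, by the Poisson summation formula, for each real $a$ the numbers $Q_a(y):=h(y-a)$, $y\in\Z$, form a probability distribution, and
\begin{equation}\label{eq:poisson}
\sum_yq(y)Q_a(y)=\E q(\zeta+a)\quad\text{if }\deg q\le3.
\end{equation}
In particular, $P$ and $Q_0$ have the same first three moments, namely, $0$, $3/2$, $0$.

Call a function on $\Z$ \emph{light} if it is $O(e^{-\alpha y^2})$ for each $\alpha<1/2$. Uniformly in $|a|\le1$, the functions $Q_a$ and $\partial_aQ_a$ are light, and $Q_a(y)\ge ce^{-0.6y^2}$. Suppose that a light signed measure $\nu$ annihilates all polynomials of degree at most $3$. Then four summations by parts give, for Lipschitz $\chi$,
\begin{equation}\label{eq:parts}
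\Big|\sum_y\chi(y)\nu(y)\Big|\le C\sum_ye^{-0.4y^2}|\Delta^4\chi(y)|.
\end{equation}
Indeed, $y\mapsto\sum_{v>y}\nu(v)=-\sum_{v\le y}\nu(v)$ is again light and annihilates the polynomials of degree at most $2$, and so on. In the applications below, the constant in \eqref{eq:parts} is universal.

\emph{Stage 1.} Let $Z_l$ have the law $(1-s)P+sQ_0$, with $s\in(0,1]$. Then Lemma~\ref{lem:lattice} applies with $p_0=c$ and $p_y=cse^{-0.6y^2}$ for $y\ne0$. By \eqref{eq:lind} and \eqref{eq:parts}, $|\frac d{ds}\E F|\le Cs^{-1/2}$. Thus, $P$ may be replaced by $Q_0$.

\emph{Stage 2.} Fix $r_0=0$ and any $r_1,\dots,r_N$ in $[0,1)$. Put $a_l:=r_{l-1}-r_l$, and let $Z_l$ have the law $Q_{sa_l}$, with $s\in[0,1]$. The operator $D:=\Delta-\Delta^2/2+\Delta^3/3$ acts on cubic polynomials as differentiation. So, by \eqref{eq:poisson}, the functional
\[
\chi\mapsto\sum_y\partial_aQ_a(y)\E\chi(y+B_1)-\sum_yQ_a(y)\E D\chi(y+B_1)
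\]
is given by a light signed measure that annihilates these polynomials. By \eqref{eq:parts} and Lemma~\ref{lem:lattice},
\[
\frac d{ds}\E F(Y)=\sum_la_l\E D\chi_l(Y_l)+O(1).
\]
The last sum is a fixed linear combination of the sums
\[
\sum_la_l\E\big(F(Y+je_l)-F(Y)\big),\qquad j=1,2,3.
\]
The partial sums of the $a_l$'s lie in $[-1,0]$. Hence, by \eqref{eq:mono} and Abel summation, the $j$th of these sums is at most $j$ in modulus. Thus, $Q_0$ may be replaced by $Q_{a_l}$ for all $l$.

\emph{Stage 3.} Let $\zeta_1,\dots,\zeta_N$ be independent copies of $\zeta$, and let $r_l$ now be the fractional part of $\zeta_1+\dots+\zeta_l$. Then $Z_l:=\zeta_l+a_l$ is an integer. The joint density of the $Z_l$'s and $r_l$'s is $\prod_lh(Z_l-a_l)$. So, given the $r_l$'s, the $Z_l$'s are independent with the laws $Q_{a_l}$, and Stage~2 applies conditionally. The partial sums of the $Z_l$'s and of the $\zeta_l$'s differ by less than $1$. Thus, $Z_l$ may be replaced by $\zeta_l$.

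We have arrived at the cells $(\zeta_l+B_l-2)e$, whose sums are symmetric with variance $5/2$. Lemma~\ref{lem:four} with $\sigma=1/2$ compares them with cells of ten independent copies of $G/2$.
\end{proof}

\begin{proof}[Proof of parts (ii) and (iii) of Theorem~\ref{th:1}]
We extract a two-point component, which is a classical device; cf.\ \cite{mineka}. For some $\sigma>0$, the r.v.\ $X$ is distributed as $A+V\ep_1$, where $(A,V)$ is independent of $\ep_1$, $V\in\{0\}\cup[\sigma,2\sigma]$, and $\P(V>0)>0$. Indeed, let $(A,V):=((X_1+X_2)/2,|X_1-X_2|/2)$ if $|X_1-X_2|/2\in[\sigma,2\sigma]$, and $(A,V):=(X_1,0)$ otherwise.

Under \eqref{eq:T}, one can even have $V\in\{0,\sigma\}$, with $\sigma=|a|/2$. Indeed, the minimum $\nu$ of the laws of $X-\sigma$ and $X+\sigma$ is then a nonzero measure, and the law of $X$ dominates the convolution of $\nu$ with the law of $\sigma\ep_1$.

Let $X':=A+VG$. This r.v.\ has mean $0$ and variance $1$, and its characteristic function is $f(u)+O(u^4)$. So, by Proposition~\ref{prop:normal}, the $\rho$-distance between $n$ independent copies of $X'$ and of $G$ is $O(J_n)$. In view of \eqref{eq:dual}, it remains to compare the steps $A_i+V_i\ep_i$ and $A_i+V_iG_i$, $i\le n$, given the pairs $(A_i,V_i)$. Under \eqref{eq:T}, Proposition~\ref{prop:signs} gives the bound $C\sigma$, which proves (ii).

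In general, renumber the steps with $V_i>0$ consecutively. Append steps on which $F$ does not depend, with $V_i=\sigma$, to get $2^L$ steps, where $n<2^L\le2n$. The last step may be taken normal. For $j=L-1,\dots,0$ in turn, replace $\ep_i$ by $G_i$ for all odd multiples $i$ of $2^j$. At that moment, the steps numbered $i+2^j$ are already normal. So, after fixing the other steps, Lemma~\ref{lem:four} applies to the cells $\{i,i+2^j\}$. Each of the $L$ rounds costs at most a constant depending only on $\sigma$, which proves (iii).
\end{proof}

\section{Optimality: one functional that collects the errors from all scales}\label{lower}

The construction below is in the spirit of the multiscale lower bounds of discrepancy theory; cf.\ \cite{halasz}.

\begin{proof}[Proof of part (i) of Theorem~\ref{th:1}]
Let $K\ge5$ be an integer and $t_j:=K^{j/2}$. Until $K$ is chosen, the constants do not depend on it. Define functions $F_j$ of $K^j$ steps recursively, starting with $F_0:=0$. For $j\ge1$, let $F'$ and $F''$ be the values of $F_{j-1}$ on the first and on the last $K^{j-1}$ steps. Let $S'$ be the sum of the first $K^{j-1}$ steps, and $M$ the sum of the $m:=K^j-2K^{j-1}$ middle ones. Put
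\[
T:=\frac{S'+M+F''-F'}{t_j},\qquad F_j:=F'+t_jg_j(T),\qquad g_j(x):=\frac{x+\sin(x+\theta_j)}2,
\]
with a constant $\theta_j$ to be chosen. Since $0\le g_j'\le1$, $F_j$ is a nondecreasing function of $F'$ and $S'+M+F''$ that commutes with the addition of constants. By induction, $F_j\in\F$.

From now on these quantities are evaluated at the steps $X_i$, and a tilde indicates evaluation at the steps $G_i$. Note that $\E T=\E\tilde T=0$. Let $\alpha_j:=\E e^{iT}-\E e^{i\tilde T}$, and choose $\theta_j$ so that $\operatorname{Im}(e^{i\theta_j}\alpha_j)=|\alpha_j|$. Then
\begin{equation}\label{eq:gain}
\E F_L-\E\tilde F_L=\frac12\sum_{j=1}^Lt_j|\alpha_j|.
\end{equation}

We have to check that the smaller scales have little effect on $\alpha_j$. Let
\[
V_j:=(S_{K^j},F_j-\E F_j)/t_j,\qquad\tilde V_j:=(W_{K^j},\tilde F_j-\E\tilde F_j)/t_j.
\]
The coordinates of these vectors have mean $0$. They have variance at most $1$, since $F_j$ is $1$-Lipschitz in each step. For a smooth function $\psi$, let $\|\psi\|$ be the supremum of $|\partial^\gamma\psi(x)|/(1+|x|^2)$ over all $x$ and all derivatives of orders $0,\dots,4$. Put
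\[
z_j:=t_j\sup_{\|\psi\|\le1}|\E\psi(V_j)-\E\psi(\tilde V_j)|,\qquad\tau_j:=t_j^3\delta(t_j).
\]
Clearly, $z_0\le C$. Consider the vector $U:=(V'/\sqrt K,V''/\sqrt K,M/t_j)$, where $V'$ and $V''$ are the copies of $V_{j-1}$ built on the first and last blocks. Its three components are independent. Let $\psi\colon\R^5\to\R$ satisfy $\|\psi\|\le1$.

(a) Replacing $V'$ or $V''$ by its Gaussian counterpart changes $t_j\E\psi(U)$ by at most $Cz_{j-1}/\sqrt K$. Indeed, integrating out the other components gives a function $\psi_1$ on $\R^2$ with $\|\psi_1\|\le C$. Its linear part does not matter, as the means are $0$. The function
\[
x\mapsto\psi_1(x/\sqrt K)-\psi_1(0)-\nabla\psi_1(0)\cdot x/\sqrt K
\]
has norm at most $C/K$, as is seen by considering $|x|\le\sqrt K$ and $|x|>\sqrt K$ separately. Finally, $t_j=\sqrt K\,t_{j-1}$.

(b) Replacing $M$ by $\tilde M$ changes $t_j\E\psi(U)$ by at most $C\tau_j$. Indeed, replace the $m\le t_j^2$ summands one at a time. If $\psi_2\colon\R\to\R$ has $\|\psi_2\|\le C$, then
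\[
\psi_2(x)=\sum_{l=0}^2\psi_2^{(l)}(0)\,\frac{x^l}{l!}+\psi_2'''(0)\,\frac{x^3}6\,\ii{|x|\le1}+O(\min(x^4,x^2)).
\]
So, each replacement changes $\E\psi(U)$ by at most $C\delta(t_j)$.

The r.v.'s $T$ and $\tilde T$ are given by the same linear function of $U$ and $\tilde U$. Hence, by (a) and (b), $t_j|\alpha_j|\le C\tau_j+Cz_{j-1}/\sqrt K$. Further, $V_j=H_j(U)-(0,\E g_j(T))$, and similarly for $\tilde V_j$, with the same map $H_j$. The value $H_j(0)$ and the derivatives of $H_j$ of orders $1,\dots,4$ are bounded by universal constants. The two centering constants lie in $[-1/2,1/2]$ and differ by $|\alpha_j|/2$. So, again by (a) and (b),
\begin{equation}\label{eq:z}
z_j\le C\tau_j+Cz_{j-1}/\sqrt K.
\end{equation}

On the other hand, $\E e^{iT}=f(1/t_j)^mR$, where $R:=\E e^{i(T-M/t_j)}$. The r.v.\ $T-M/t_j$ has mean $0$ and variance at most $5/K$, so that $|R|\ge1/2$. By (a), $t_j|R-\tilde R|\le Cz_{j-1}/\sqrt K$. Both $f(1/t_j)$ and $e^{-1/(2t_j^2)}$ lie in the disk $|w-1|\le1/(2t_j^2)$, in which $\operatorname{Re}w^{m-1}\ge2-\sqrt e>0$. Since $m\ge t_j^2/2$, it follows that
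\[
\big|f(1/t_j)^m-e^{-m/(2t_j^2)}\big|\ge ct_j^2\,\big|f(1/t_j)-e^{-1/(2t_j^2)}\big|.
\]
Thus, by \eqref{eq:delta1},
\begin{equation}\label{eq:alpha}
t_j|\alpha_j|\ge c\tau_j-C/t_j-Cz_{j-1}/\sqrt K.
\end{equation}

For all large enough $K$, \eqref{eq:z} yields $\sum_{j=0}^Lz_j\le C+C\sum_{j=1}^L\tau_j$. Fix a universal $K$ so large that \eqref{eq:gain} and \eqref{eq:alpha} then give
\begin{equation}\label{eq:final}
\E F_L-\E\tilde F_L\ge c\sum_{j=1}^L\tau_j-C.
\end{equation}
Take the largest $L$ with $K^L\le n$. By \eqref{eq:dual} and \eqref{eq:J} with $R=\sqrt K$, we get $d_n\ge cJ_n-C$. Since $d_n\ge0$, part (i) follows.
\end{proof}

\section{Illustrations: particular distributions and arbitrary boundaries}\label{illustr}

The table compares the order of $d_n$, given by Theorem~\ref{th:1} and \eqref{eq:J}, with the least possible order of $\E\max_{k\le n}|S_k-W_k|$. In the last three rows, $X$ is symmetric, has a density, and $\P(|X|>t)$ is of order $t^{-p}$. There, the two-sided error is at least $(\max_{i\le n}|X_i|-\max_{i\le n}|G_i|)/2$.

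\begin{center}
\begin{tabular}{lcc}
standardized step & one-sided & two-sided\\ \hline
$\pm1$, uniform, or Laplace & $1$ & $\ln n$\\
Poisson or exponential & $\ln n$ & $\ln n$\\
power tails, $p>3$ & $1$ & at least $n^{1/p}$\\
power tails, $p=3$ & $\ln n$ & at least $n^{1/3}$\\
power tails, $2<p<3$ & $n^{(3-p)/2}$ & at least $n^{1/p}$
\end{tabular}
\end{center}

Next, for $1\le m<n\le\infty$, let
\[
D_{m,n}:=\sup_A\big|\P\big((S_k)_{k=m}^n\in A\big)-\P\big((W_k)_{k=m}^n\in A\big)\big|,
\]
where $A$ runs over all Borel sets that are increasing in the coordinatewise order. Examples are the event of crossing an arbitrary upper boundary, and the event of crossing it before an arbitrary lower one. No regularity of the boundaries is required; cf.\ \cite{nagaev}.

\begin{corollary}\label{cor:2}
Suppose that $\E|X|^3<\infty$. Then, with constants depending only on the law of $X$,
\begin{enumerate}
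\item[(i)] $D_{m,n}\le C(\ln n)/\sqrt m$;
\item[(ii)] $D_{m,\infty}\le C/\sqrt m$ if \eqref{eq:T} and \eqref{eq:crit} hold;
\item[(iii)] $D_{m,2m}\ge c(\ln m)/\sqrt m$ for all large $m$ if $\E X^3\ne0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $S^*:=(S_k-S_m)_{k=m}^n$ and $W^*:=(W_k-W_m)_{k=m}^n$. By Corollary~\ref{cor:1}, these can be coupled so that $S^*\le W^*+\xi$, with $\E\xi\le C\ln n$ in case (i) and $\E\xi\le C$ in case (ii). Let $y(x):=\inf\{y\in\R\colon x+y\in A\}\in[-\infty,\infty]$. Then $y(W^*)\le y(S^*)+\xi$. Let $\Phi$ be the standard normal distribution function. By the Berry--Esseen theorem for $S_m$,
\[
\P(S_m+S^*\in A)\le\E\Phi\Big(\frac{\xi-y(W^*)}{\sqrt m}\Big)+\frac C{\sqrt m}\le\P(W_m+W^*\in A)+\frac{C+\E\xi}{\sqrt m}.
\]
For the opposite inequality, replace $X$ by $-X$ and $A$ by $\{x\colon-x\notin A\}$.

To prove (iii), use the notation of Section~\ref{lower}, with the largest $L$ such that $K^L\le m$. The event $\{S_m+F_L(X_{m+1},\dots,X_{m+K^L})>\E\tilde F_L\}$ is increasing in $(S_k)_{k=m}^{2m}$. Let $v$ and $\tilde v$ be the second coordinates of $t_LV_L/\sqrt m$ and $t_L\tilde V_L/\sqrt m$, and let $a:=(\E F_L-\E\tilde F_L)/\sqrt m$. The event has probability $\E\Phi(v+a)+O(m^{-1/2})$, and its Gaussian counterpart has probability $\E\Phi(\tilde v)$.

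By \eqref{eq:final} and Corollary~\ref{cor:1}, $a$ is positive and of order $(\ln m)/\sqrt m$. Since $\E v^2\le1$, we have $\E\Phi(v+a)\ge\E\Phi(v)+ca$. Finally, the $\tau_j$'s are bounded, and by \eqref{eq:z} so are the $z_j$'s. Hence, $\E\Phi(v)=\E\Phi(\tilde v)+O(m^{-1/2})$, and (iii) follows.
\end{proof}

\section{Conclusion}

For i.i.d.\ steps with mean $0$ and variance $1$, the results may be summarized as follows.
\begin{itemize}
\item Under \eqref{eq:T}, the quantity $1+d_n$ has the order of the explicit integral $J_n$. Without \eqref{eq:T}, this has been shown up to an additive term $O(\ln n)$.
\item Under \eqref{eq:T}, the entire walk can be kept below a Gaussian walk plus one integrable r.v.\ exactly when \eqref{eq:crit} holds. For sub-exponential steps, the only obstruction is then a nonzero third moment.
\item The one-sided error is $O(\ln n)$ as soon as $\E|X|^3<\infty$, whereas the two-sided error may then grow as a power of $n$.
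\item Under \eqref{eq:T} and \eqref{eq:crit}, the Berry--Esseen rate $m^{-1/2}$ holds simultaneously for all increasing events determined by the path from time $m$ on.
\end{itemize}

Two questions are left open. One is whether \eqref{eq:T} can be dropped from part (ii) of Theorem~\ref{th:1}; this concerns only laws that are singular continuous apart from at most one atom. The other is whether the r.v.\ $\xi$ in \eqref{eq:question} can be made sub-exponential when $X$ is sub-exponential with $\E X^3=0$. Only its integrability has been proved here.

\begin{thebibliography}{99}

\bibitem{bartfai} P.~B\'artfai, \emph{Die Bestimmung der zu einem wiederkehrenden Prozess geh\"orenden Verteilungsfunktion aus den mit Fehlern behafteten Daten einer einzigen Realisation}, Studia Sci. Math. Hungar. \textbf{1} (1966), 161--168.

\bibitem{bhatt-gold} C.~Bhattacharjee and L.~Goldstein, \emph{On strong embeddings by Stein's method}, arXiv:1505.03199.

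\bibitem{crandall-tartar} M.~G. Crandall and L.~Tartar, \emph{Some relations between nonexpansive and order preserving mappings}, Proc. Amer. Math. Soc. \textbf{78} (1980), 385--390.

\bibitem{erdos-renyi} P.~Erd\H{o}s and A.~R\'enyi, \emph{On a new law of large numbers}, J. Analyse Math. \textbf{23} (1970), 103--111.

\bibitem{gotze-zaitsev} F.~G\"otze and A.~Yu. Zaitsev, \emph{Multidimensional Hungarian construction for vectors with almost Gaussian smooth distributions}, arXiv:1402.1420.

\bibitem{halasz} G.~Hal\'asz, \emph{On Roth's method in the theory of irregularities of point distributions}, Recent Progress in Analytic Number Theory, vol.~2, Academic Press, 1981, 79--94.

\bibitem{hall} P.~Hall, \emph{Rates of Convergence in the Central Limit Theorem}, Pitman, 1982.

\bibitem{ibragimov} I.~A. Ibragimov, \emph{On the accuracy of Gaussian approximation to the distribution functions of sums of independent variables}, Theory Probab. Appl. \textbf{11} (1966), 559--579.

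\bibitem{kmt} J.~Koml\'os, P.~Major, and G.~Tusn\'ady, \emph{An approximation of partial sums of independent RV's, and the sample DF. I, II}, Z. Wahrsch. Verw. Gebiete \textbf{32} (1975), 111--131; \textbf{34} (1976), 33--58.

\bibitem{major} P.~Major, \emph{The approximation of partial sums of independent RV's}, Z. Wahrsch. Verw. Gebiete \textbf{35} (1976), 213--220.

\bibitem{mineka} J.~Mineka, \emph{A criterion for tail events for sums of independent random variables}, Z. Wahrsch. Verw. Gebiete \textbf{25} (1973), 163--170.

\bibitem{nagaev} S.~V. Nagaev, \emph{On the speed of convergence in a boundary problem. I, II}, Theory Probab. Appl. \textbf{15} (1970), 163--186, 403--429.

\bibitem{pinelis} I.~Pinelis, \emph{Improved concentration bounds for sums of independent sub-exponential random variables}, arXiv:2208.06037.

\bibitem{villani} C.~Villani, \emph{Optimal Transport: Old and New}, Springer, 2009.

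\bibitem{wlr} I.~Waudby-Smith, M.~Larsson, and A.~Ramdas, \emph{Nonasymptotic and distribution-uniform Koml\'os--Major--Tusn\'ady approximation}, arXiv:2502.06188.

\bibitem{ye-austern} H.~Ye and M.~Austern, \emph{Computable bounds for strong approximations with applications}, arXiv:2508.03833.

\end{thebibliography}

\end{document}
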